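# Online Device Sampling for Federated Learning: Foresight Is Worth Exactly a Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel-aware scheduler for federated learning (FL) announces a participation probability $q$ for each device in each round, and the aggregator weighs a received update by $1/q$. These probabilities fix the expected airtime and energy, but not how the draws of different rounds are coupled. In this paper, we ask which coupling is best when the probabilities are revealed online. We measure a coupling by the time-averaged variance of a device's cumulative aggregation weight, which is infinite for independent draws. Let $\Lambda$ be the time average of $1/q^2-1$. We prove that every coupling costs at least $\Lambda/12$, even if it knows all future probabilities. We also prove that an online quantile rule costs at most $\Lambda/3$ on every schedule with $q\le 1/5$, and at most $\Lambda/(3(1-q_{\max}))$ in general. The constants $1/12$ and $1/3$ are approached on the same i.i.d. schedules, including ones induced by Rayleigh fading. Hence the optimal competitive ratio for $q\le1/5$ is exactly $4$, and knowing the channel statistics does not improve it. For strongly convex losses, exact gradients and many independently sampled devices, the same constants govern the steady-state error of FedAvg. For non-convex losses, the rule removes data heterogeneity from the leading term of the convergence rate without changing the probabilities or the update.

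## I. Introduction

Federated learning (FL) over a wireless network must decide, round after round, which devices may use the uplink. Perazzone, Wang, Ji and Chan [1], [2] make this decision in two stages. A *scheduler*, based on Lyapunov optimization, observes the current channels and assigns device $n$ a probability $q_n^t$ for round $t$. A *sampler* then draws the participants, whose updates enter FedAvg [3] with weight $1/q_n^t$. They optimize the scheduler, and their sampler draws afresh in every round.

One detail of this design leaves the sampler considerable freedom. The virtual queues of [1] are charged the *expected* transmit power, so the scheduler never sees the outcome of a draw. The draws can therefore be correlated over time in any way that respects their marginals. The schedule, the queues, and the expected airtime and energy of every round stay the same.

This freedom matters for convergence. Theorem 1 of [1] asserts that data heterogeneity affects the error only at second order in the step size. With independent rounds this is not correct, as Section III shows. It becomes true if the draws keep every device's cumulative weight close to its mean. For constant $q$, taking turns does this. Over a fading channel, however, both the probability and the weight of the next draw are unknown, and a deep fade can force a very large weight without warning.

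In this paper, we ask how well an online sampler can balance these weights, and how much it loses by not knowing future channels. Our main contributions are as follows:

1. We show that, on every schedule bounded away from $1$, the smallest achievable imbalance is within constant factors of the time average $\Lambda$ of $1/q^2-1$. Every sampler pays $\Lambda/12$, and an online rule pays at most $\Lambda/3$ when $q\le 1/5$.
2. We prove that the resulting competitive ratio of $4$ is optimal, even among samplers that know the distribution of an i.i.d. schedule.
3. We transfer both constants to the steady-state error of FedAvg on strongly convex problems. We also recover the leading-order non-convex rate claimed in [1] by changing only the sampler.

Section II reviews related work and Section III formulates the problem. The sampling policy and its optimality are developed in Section IV, and convergence is analyzed in Section V. Proofs are in the Appendix.

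## II. Related Works

Analyses of FedAvg with independent rounds contain a sampling term proportional to the step size and to the heterogeneity [4]–[7]. SCAFFOLD [4] and FedVARP [6] remove it by storing a model-sized vector per device. We keep the update unchanged and store only scalars.

Dependence over time is also known to help. Random reshuffling [8] and regularized or cyclic participation [9]–[11] give all devices equal weight over each period. The frameworks of Wang and Ji [9] and Koloskova et al. [12] turn a bound on the imbalance of a participation pattern into a convergence rate, and our non-convex theorem uses their block argument. These works either choose the pattern freely or take it as given. They do not ask how balanced it can be when another mechanism dictates its marginals online.

In online rounding, systematic sampling [13] and the level-set algorithms of Naor, Srinivasan and Wajc [14] preserve marginals and keep the *number* of selections within one of its mean. This is optimal at every time, so foresight has no value in the unweighted problem. It does not control sums with weights $1/q$. Online vector balancing [15], [16] handles weighted sums with guarantees in terms of the largest weight. Under fading, the largest squared weight can exceed $\Lambda$ by an arbitrary factor.

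The greedy step that we analyze is classical. It is list scheduling [17] on a continuum of machines, and it is the countermonotone step of the rearrangement algorithm [18]. Thresholding a state against its own computed distribution also appears in Alaei's magician problem [19]. To our knowledge, the sharp bound on its cumulative variance, the matching lower bounds and the resulting competitive ratio are new.

## III. Problem Formulation

There are $N$ devices, and the objective is $f=\frac1N\sum_n f_n$. In round $t$, device $n$ starts from $\mathbf y^n_{t,0}=\mathbf x_t$ and takes $K$ steps $\mathbf y^n_{t,i+1}=\mathbf y^n_{t,i}-\gamma\,\mathbf g_n(\mathbf y^n_{t,i})$, where $\mathbf g_n$ is a stochastic gradient. As in [1, Algorithm 1], the aggregator sets
$$
\mathbf x_{t+1}=\mathbf x_t+\frac1N\sum_{n=1}^N w_n^tI_n^t\,(\mathbf y^n_{t,K}-\mathbf x_t),\qquad w_n^t=\frac1{q_n^t},\tag{1}
$$
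where $I_n^t\in\{0,1\}$ indicates participation.

The *schedule* $\mathcal Q=\{q_n^t\}$ may be random. We assume $q_n^t\ge q_{\min}>0$ and write $W=1/q_{\min}$. A *sampler* is a conditional law of the indicators given $\mathcal Q$ such that
$$\Pr\{I_n^t=1\mid\mathcal Q\}=q_n^t .$$
It is *online* if, for every $t$, the law of the indicators up to round $t$ depends only on the schedule up to round $t$. A general sampler may use the whole schedule, and we call it *clairvoyant*. A sampler is *device-wise* if the sequences of different devices are independent given $\mathcal Q$.

Fix a device and drop its index. Define
$$
\xi_t=w_tI_t-1,\qquad D_t=\sum_{s<t}\xi_s .
$$
Thus $D_t$ is the weight that the device has received in excess of its share, and $\mathbb E[D_t\mid\mathcal Q]=0$. We compare the *imbalance* $J$ of the sampler with a quantity $\Lambda$ that depends only on the schedule:
$$
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E D_t^2,\qquad 
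\Lambda=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[w_t^2-1].
$$
We assume that the second limit exists whenever we use it.

With independent rounds, $\mathbb ED_t^2=\sum_{s<t}\mathbb E[w_s-1]$ grows linearly, and this growth is visible in training. Take $N=2$, $K=1$, exact gradients and $f_{1,2}(x)=\frac12(x\mp\epsilon)^2$, and draw one device uniformly in each round. Then $x_{t+1}=(1-\gamma)x_t\pm\gamma\epsilon$, so
$$\mathbb E|f'(x_t)|^2\to\frac{\gamma\epsilon^2}{2-\gamma},$$
whereas [1, Theorem 1] gives $\mathcal O(\gamma^2\epsilon^2)$. The proof there enlarges the coefficients in a sum of inner products, some of which can be negative. We do not use that theorem.

## IV. Online Sampling Policy

### A. The Quantile Sampler

Our sampler runs Algorithm 1 independently for each device. It tracks the realized value $D_t$ and the law $\mathcal L_t$ of $D_t$ given the schedule. The device participates when $D_t$ lies in the lowest $q_t$-fraction of that law.

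> **Algorithm 1: Quantile sampler (one device)**
>
> Set $D_0=0$ and let $\mathcal L_0$ be the point mass at $0$. For $t=0,1,\dots$:
> 1. Receive $q_t$. Let $\theta$ be the smallest number with $\mathcal L_t((-\infty,\theta])\ge q_t$.
> 2. Set $I_t=1$ if $D_t<\theta$ and $I_t=0$ if $D_t>\theta$. If $D_t=\theta$, set $I_t=1$ with probability $\big(q_t-\mathcal L_t((-\infty,\theta))\big)/\mathcal L_t(\{\theta\})$.
> 3. Set $D_{t+1}=D_t+w_tI_t-1$. Obtain $\mathcal L_{t+1}$ by shifting the lowest mass $q_t$ of $\mathcal L_t$ by $w_t-1$ and the rest by $-1$.

The marginals are exact by construction. Each round splits at most one atom, so $\mathcal L_t$ has at most $t+1$ atoms. If all probabilities are multiples of $1/R$, it never has more than $R$.

**Theorem 1.** *On every schedule, Algorithm 1 satisfies $|D_t|\le W$ for all $t$. If $q_t\le q_{\max}<1$ for all $t$, then for every $T$,*
$$
\sum_{t<T}\mathbb ED_t^2\le\frac c3\sum_{t<T}\mathbb E[w_t^2-1],\qquad 
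c=\begin{cases}1,&q_{\max}\le 1/5,\\ 1/(1-q_{\max}),&\text{otherwise.}\end{cases}
$$

*Proof.* See Appendix A. The argument uses cubic potentials of the law $\mathcal L_t$. ∎

Each round is charged only for its own weight, so a rare deep fade does not set the price of the other rounds. Some upper limit on $q_t$ is needed: if $q_0=1/2$ and $q_t=1$ afterwards, then $D_t^2=1$ for all $t\ge1$.

### B. Optimality Guarantees

**Theorem 2.** *On every schedule, every clairvoyant sampler satisfies*
$$
\sum_{t<T}\mathbb ED_t^2\ge\frac1{12}\sum_{t<T}\mathbb E[w_t^2-1]-C_W,
$$
*where $C_W$ depends only on $W$.*

*Proof.* See Appendix B. ∎

The two constants have a simple interpretation. A round of large weight $w$ is selected with probability $1/w$. Without warning, $D$ jumps from about $0$ to $w$ and then falls at unit speed, at an expected cost of $\frac1w\int_0^w y^2dy=w^2/3$. With warning, the device can rest first and jump from $-w/2$ to $w/2$, at a cost of $w^2/12$. The next theorem makes this precise when rare fades carry most of $\mathbb Ew^2$.

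**Theorem 3.** *Let the $w_t$ be i.i.d. copies of $w\in[5,W]$, and suppose that*
$$
\beta:=\frac{\mathbb E w^{3/2}}{\sqrt{\mathbb Ew^2}}\le1 .
$$
*(i) Every online sampler, even one designed for the law of $w$, has $J\ge(\frac13-\beta)\,\mathbb Ew^2$.*

*(ii) Some clairvoyant sampler has $|D_t|\le5W$ and $J\le(\frac1{12}+C\beta^{1/3})\,\mathbb Ew^2$, where $C$ is an absolute constant.*

*Proof.* See Appendices B and C. ∎

**Corollary 1.** *On every schedule with $q_t\le1/5$, the imbalance of Algorithm 1 is at most $4$ times that of any clairvoyant sampler. No online sampler has this property with a smaller constant, even on i.i.d. schedules of known distribution.*

*Proof.* The first claim follows from Theorems 1 and 2. For the second, let $w=W$ with probability $W^{-3/2}$ and $w=5$ otherwise. Then $\beta=\mathcal O(W^{-1/4})$. Apply Theorem 3 and let $W\to\infty$. ∎

### C. Rayleigh Fading

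The extremal regime occurs in the channel model of [1]. Fix the transmit power $P$, and minimize the per-round objective of [1] with its multinomial constraint replaced by $q\le1/5$. For channel gain $|h_t|^2$ and noise power $N_0$, the solution is
$$
q_t=\min\Big\{\tfrac15,\;c_0\sqrt{\log(1+|h_t|^2P/N_0)}\Big\}
$$
for a constant $c_0>0$. Let the gains be i.i.d. exponential and floored at $h_{\min}$, as in the experiments of [1]. Then $w_t=\Theta(\max\{1,1/|h_t|\})$. As $h_{\min}\to0$, $\mathbb Ew^{3/2}$ stays bounded while $\mathbb Ew^2=\Theta(\log(1/h_{\min}))$. Hence $\beta\to0$, although slowly. In this limit Algorithm 1 is asymptotically optimal among online samplers, and foresight is worth the full factor of $4$.

## V. Convergence Analysis

### A. Non-Convex Losses

We use the following standard assumptions, as in [1].

**Assumption 1.** Each $f_n$ is $L$-smooth, and $\Delta_0=f(\mathbf x_0)-\inf f<\infty$.

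**Assumption 2.** Given the schedule, all indicators and the past, the stochastic gradients are unbiased, independent across devices, and have variance at most $\nu^2$.

**Assumption 3.** $\|\nabla f_n(\mathbf x)-\nabla f(\mathbf x)\|\le\epsilon$ for all $n$ and $\mathbf x$.

**Theorem 4.** *Let Assumptions 1–3 hold, $\gamma\le q_{\min}/(200LK)$ and $T\ge1/(\gamma LK)$. On every schedule, update (1) with Algorithm 1 satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le C\left(\frac{\Delta_0}{\gamma KT}+\frac{\gamma L\nu^2Q}{N}+\gamma^2KL^2\Big(\nu^2+\frac{K\epsilon^2}{q_{\min}^2}\Big)\right),
$$
*where $Q=\frac1{TN}\sum_{t<T}\sum_n\mathbb E[1/q_n^t]$ and $C$ is an absolute constant.*

*Proof.* See Appendix D. ∎

For large $T$ and $\gamma=\sqrt{Nq_{\min}/(TK)}/L$, the terms of order $T^{-1/2}$ are those stated in [1, Corollary 1], and they do not involve $\epsilon$. Heterogeneity appears only at order $1/T$, with a larger coefficient than in [1].

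### B. Steady-State Error

We now show that the constants of Section IV are constants of the training error. To isolate the sampler, we use exact gradients.

**Assumption 4.** Each $f_n$ is twice continuously differentiable and $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $\mathbf x^*$, and $\mathbf g_n=\nabla f_n$.

Let $\kappa=L/\mu$, $\mathbf d_n=\nabla f_n(\mathbf x^*)$ and $\epsilon_*=\max_n\|\mathbf d_n\|$. For small $\gamma$, FedAvg with full participation has a fixed point $\mathbf x_\gamma=\mathbf x^*+\mathcal O(\gamma)$, which equals $\mathbf x^*$ if $K=1$. The normalized error caused by sampling is
$$
\mathcal E=\limsup_{\gamma\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\frac{\mathbb E\|\mathbf x_t-\mathbf x_\gamma\|^2}{\gamma^2K^2}.
$$
Write $J_n,\Lambda_n$ for the quantities of device $n$ and $\bar J,\bar\Lambda$ for their averages over $n$. Set $\Gamma=N^{-2}\sum_n\|\mathbf d_n\|^2\Lambda_n$.

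**Theorem 5.** *Let Assumption 4 hold, and consider a device-wise sampler.*

*(i) On every schedule, $\mathcal E\ge\Gamma/12$.*

*(ii) Suppose that the sampler is online, the vectors $(q_n^t)_n$ are i.i.d. over $t$, and each $w_n^t$ has the law of $w$ in Theorem 3. Then $\mathcal E\ge(\frac13-\beta)\Gamma$.*

*(iii) If all $|D_n^t|$ are bounded by a constant, then*
$$
\sqrt{\mathcal E}\le\frac1N\Big(\sum_n\|\mathbf d_n\|^2J_n\Big)^{1/2}+\frac{\kappa\epsilon_*}{N}\Big(\sqrt{8\bar J}+\sqrt{\bar\Lambda}\Big).
$$

*Proof.* See Appendix E. ∎

**Corollary 2.** *Suppose also that $q_n^t\le1/5$ and $\|\mathbf d_n\|=\epsilon_*>0$ for all $n,t$. Then the error $\mathcal E$ of Algorithm 1 is at most $4(1+6\kappa/\sqrt N)^2$ times that of any clairvoyant device-wise sampler. On the schedules of part (ii), as $\beta\to0$ and $\kappa^2/N\to0$, the optimal device-wise error is $(\frac13+o(1))\Gamma$ for online samplers and $(\frac1{12}+o(1))\Gamma$ for clairvoyant ones.*

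*Proof.* Here $\Gamma=\epsilon_*^2\bar\Lambda/N$. Substituting $J_n\le\Lambda_n/3$ in (iii) gives $\sqrt{\mathcal E}\le\sqrt{\Gamma/3}\,\big(1+(\sqrt8+\sqrt3)\kappa/\sqrt N\big)$, which we compare with (i) and (ii). For the clairvoyant upper bound, substitute Theorem 3(ii) instead, and note that $1/\mathbb Ew^2\le\beta^2$. ∎

The lower bound (i) holds on each problem separately. Some restriction on dependence across devices is necessary: if all devices share one schedule and always participate together, then $\mathbf x_\gamma$ is a fixed point of (1).

These results also bear on the scheduler. The penalty $1/q$ of [1] prices gradient noise, as Theorem 4 shows. Once the sampler is optimized, heterogeneity is priced by $1/q^2$. This penalty is again a time average of a convex function of $q$, so it fits the same Lyapunov formulation.

## VI. Conclusion

We studied how to realize participation probabilities that a scheduler reveals online. The best achievable imbalance is governed by the time average of $1/q^2-1$. For $q\le1/5$, a quantile rule comes within a factor of $4$ of it, and no online rule guarantees a smaller factor. For larger $q_{\max}$, our bounds place the optimal ratio between $4$ and $4/(1-q_{\max})$. Our sampler preserves the expected number of participants but, unlike the $m$ draws of [1], does not cap it. The optimal ratio under such a cap remains open.

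## Appendix

We write $y_+=\max\{y,0\}$.

### A. Proof of Theorem 1

Condition on the schedule. For use in Appendix C, we first allow weights $w_t\in(0,W]$ that are unrelated to the probabilities. Let $X_0=0$ and $X_{t+1}=X_t+w_t(I_t-q_t)$, where $I_t$ selects the lowest $q_t$-fraction of the law of $X_t$. Put $V_t=\frac12(\mathbb EX_t^2+\mathbb EX_{t+1}^2)$.

**Lemma A.1.** *We have $|X_t|\le W$. If $0<q_t\le q_{\max}<1$ for all $t$, then*
$$
\sum_{t<T}q_tw_tV_t\le\frac1{3(1-q_{\max})}\sum_{t<T}q_t(1-q_t^2)w_t^3 .
$$

*Proof.* Drop the index $t$, and let $\Delta$ denote the change over one round. If $X$ lies in $[b,b+W]$, then $X+wI$ lies in $[b+w,\theta+w]\cup[\theta,b+W]$, which has diameter at most $W$. By induction, the support of $X$ always has diameter at most $W$. Since $\mathbb EX=0$, the first claim follows.

Let $p=1-q$. Let $X_{\rm on}\le\theta\le X_{\rm off}$ be independent, with the laws of $X$ given $I=1$ and $I=0$, and let $v_1,v_0$ be their variances. Define
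$$
z=X_{\rm off}-X_{\rm on}\ge0,\quad \delta=\mathbb Ez,\quad R=\delta^2-\delta w+\frac{w^2}3\ge0,\quad S=\frac{pq}3\,\mathbb E(w-z)_+^3 .
$$
The two conditional means are $-p\delta$ and $q\delta$. Hence
$$
\mathbb EX^2=qv_1+pv_0+pq\delta^2,\qquad 
\mathbb EX^3=m_3+3pq\delta(v_0-v_1)+pq(q-p)\delta^3,
$$
where $m_3$ is the mean of the conditional third central moments. One round translates both conditional laws and replaces $\delta$ by $\delta-w$. Since $\delta^3-(\delta-w)^3=3wR$, we get
$$
V=qv_1+pv_0+pqR+\frac{pqw^2}6,\qquad 
\Delta\mathbb EX^3=3pqw\,[v_1-v_0+(p-q)R].
$$

Let $A=\frac12\mathbb E|X-X'|^3=\mathbb E(X-X')_+^3$, where $X'$ is an independent copy. Only pairs with exactly one selected copy change their distance. Using $|z-w|^3=(z-w)^3+2(w-z)_+^3$,
$$
\Delta A=pq\,\mathbb E\big[|z-w|^3-z^3\big]=-3pqw(v_0+v_1+R)+6S .
$$
Jensen's inequality and symmetry give $A\ge\mathbb E(\pm X)_+^3$. Thus the potentials $\Phi^\pm=(A\pm\mathbb EX^3)/6$ are nonnegative. They start at $0$ and satisfy
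$$
\Delta\Phi^+=S-pqw(v_0+qR),\qquad \Delta\Phi^-=S-pqw(v_1+pR).
$$
The first identity gives
$$
qwV+\Delta\Phi^+=q^2wv_1+S+\frac{pq^2w^3}6 .\tag{2}
$$
Summing the second over rounds gives $\sum pqwv_1\le\sum S$, so $\sum q^2wv_1\le\frac{q_{\max}}{1-q_{\max}}\sum S$. Now sum (2) and use $S\le pqw^3/3$:
$$
\sum qwV\le\sum pqw^3\Big(\frac1{3(1-q_{\max})}+\frac q6\Big)\le\frac{\sum pq(1+q)w^3}{3(1-q_{\max})}.\qquad∎
$$

For $w_t=1/q_t$ we have $X_t=D_t$ and $\sum_{t<T}\mathbb ED_t^2\le\sum_{t<T}V_t$. This proves Theorem 1 with $c=1/(1-q_{\max})$.

It remains to obtain $c=1$ when $w=1/q\ge5$. Let $U(z)=w^3-(w-z)_+^3$, which is nondecreasing. Then (2) reads
$$
V+\Delta\Phi^+=qv_1+\frac{w(w-1)}3+\frac{w-1}6-\frac{pq}3\,\mathbb EU(z).\tag{3}
$$
We absorb $qv_1$ with a third potential. Run three independent copies of the process, let $a$ be the gap between the two smallest, and put $\Psi=\mathbb Ea^3/18$. Before the update, selected copies lie weakly below unselected ones. There are three cases.

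*None or all are selected.* Then $a$ does not change.

*Two are selected.* This has probability $3q^2p$. Points $y_1\le y_2\le y_3$ become $y_1+w,\ y_2+w,\ y_3$, up to a common shift. If $y_3\ge y_1+w$, the new gap is at most $a$. Otherwise it is $y_1+w-y_3\le w$. The contribution to $\Delta\Psi$ is therefore at most $3q^2pw^3/18=(w-1)/6$.

*One is selected.* This has probability $3qp^2$. Let $z_1\le z_2$ be the distances from the selected copy to the other two, so that $a=z_1$. The new gap is $z_1-w$ if $z_1\ge w$, and $(w-z_1)-(w-z_2)_+$ otherwise. Since $(y-y')^3\le y^3-y'^3$ for $y\ge y'\ge0$, its cube is at most $(z_1-w)_+^3+U(z_2)-U(z_1)$.

Combining the cases and using $p^2\le p$,
$$
\Delta\Psi\le\frac{w-1}6-\frac{qp^2}6\,\mathbb E\big[z_1^3-(z_1-w)_+^3\big]+\frac{pq}6\,\mathbb E\big[U(z_2)-U(z_1)\big].
$$
We have $2\,\mathbb EU(z)=\mathbb E[U(z_1)+U(z_2)]$ and $v_1\le\mathbb E(\theta-X_{\rm on})^2\le\mathbb Ez_1^2$. Adding (3) gives
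$$
V+\Delta\Phi^++\Delta\Psi\le\frac{w^2-1}3-q\,\mathbb EB(z_1),
$$
where
$$
B(y)=\frac{p^2}6\big[y^3-(y-w)_+^3\big]+\frac p3U(y)-y^2 .
$$
For $w\ge5$ we have $pw/3\ge4/3$ and $p^2w/6\ge8/15$. If $0\le y\le w$, concavity gives $U(y)\ge w^2y$, so $B(y)\ge\frac43wy-y^2\ge0$. If $y\ge w$, then
$$
B(y)\ge\tfrac8{15}(3y^2-3yw+w^2)+\tfrac43w^2-y^2=\tfrac1{15}\big[(3y-4w)^2+12w^2\big]\ge0 .
$$
Since $\Phi^++\Psi$ is nonnegative and starts at $0$, summing over rounds completes the proof. ∎

### B. Proofs of Theorem 2 and Theorem 3(i)

Both follow from the next lemma with $Z_t=D_t$ and $r_t=0$. For an online sampler on an i.i.d. schedule, $D_t$ is independent of $w_t$. The perturbation $r_t$ is needed in Appendix E.

**Lemma B.1.** *For any sampler, let $Z_{t+1}=Z_t+\xi_t+r_t$. Put*
$$\bar Z=\frac1T\sum_{t<T}\mathbb EZ_t^2,\qquad \rho=\frac{C_W}T\Big(1+\sum_{t<T}\mathbb E|r_t|\Big)$$
*for a suitable constant $C_W$. Then:*

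*(a) $\bar Z\ge\frac1{12T}\sum_{t<T}\mathbb E[w_t^2-1]-\rho$.*

*(b) If each $w_t$ is independent of $Z_t$ and has the law in Theorem 3, then $\bar Z\ge(\frac13-\beta)\mathbb Ew^2-\rho$.*

*Proof.* Let $F_0(y)=y(y+1)(2y+1)/6$. For $I\in\{0,1\}$, direct expansion gives
$$
y^2+F_0(y+wI-1)-F_0(y)=Iw\,P(y,w),\qquad P(y,w)=\Big(y+\frac{w-1}2\Big)^2+\frac{w^2-1}{12}.
$$
Let $F$ equal $F_0$ on $[-3W^2,3W^2]$ and extend it continuously by constants. Then $F$ is bounded and Lipschitz. We claim that
$$
y^2+F(y+wI-1)-F(y)\ge Iw\min\{P(y,w),w^2\}.\tag{4}
$$
For $|y|\le2W^2$, this follows from the identity. For $|y|>2W^2$, the step stays outside $(-1,1)$, and there $0\le F'\le F_0'$. If $I=0$, the left side is then at least $y^2+F_0(y-1)-F_0(y)=0$. If $I=1$, it is at least $y^2\ge w^3$. This proves (4).

Apply (4) at $y=Z_t$, take expectations and telescope:
$$
\bar Z+\rho\ge\frac1T\sum_{t<T}\mathbb E\big[I_tw_t\min\{P(Z_t,w_t),w_t^2\}\big].
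$$
The minimum is at least $(w_t^2-1)/12$, and $\mathbb E[I_tw_t\mid\mathcal Q]=1$. This proves (a).

The minimum is also at least $w_t^2/3-w_t/2-w_t|Z_t|$. In case (b), Cauchy–Schwarz and independence give
$$
\mathbb E[I_tw_t^2|Z_t|]\le\sqrt{\mathbb E[I_tw_t^{5/2}]\;\mathbb E[w_t^{3/2}Z_t^2]}=\mathbb Ew^{3/2}\sqrt{\mathbb EZ_t^2}.
$$
Let $M=\sqrt{\mathbb Ew^2}\ge5$, so that $\mathbb Ew\le\mathbb Ew^{3/2}=\beta M$. By concavity of the square root,
$$\bar Z+\rho\ge \frac{M^2}3-\frac{\beta M}2-\beta M\sqrt{\bar Z}.$$
If $\bar Z\ge M^2/3$, there is nothing to prove. Otherwise the subtracted terms total at most $(\frac1{10}+\frac1{\sqrt3})\beta M^2\le\beta M^2$. ∎

### C. Proof of Theorem 3(ii)

We first draw the indicators of isolated deep fades. We then compensate for each of them in the surrounding rounds, half before and half after.

*Step 1: special rounds.* Let $M=\sqrt{\mathbb Ew^2}$ and $k=\lceil\beta^{-1/3}\rceil$. Call round $s$ *large* if $w_s>M$, and call $[s-3w_s,s+3w_s]$ its *span*. Since $\mathbb Ew\le\beta M$, we have $\Pr\{w>M\}\le\beta$ and $\mathbb E[w^2;w\le M]\le\beta M^2$. A large round $s$ is *special* if:

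- $s\ge3w_s$;
- no other large round is within distance $k$ of $s$; and
- the sum of $q_{s'}$, over rounds $s'\ne s$ with $w_{s'}\ge w_s$ whose spans meet that of $s$, is at most $1/2$.

All other rounds are *ordinary*.

A round $s'$ in the last sum is large and has $|s'-s|\le6w_{s'}$. Given $w_s$, the sum therefore has mean at most $12\beta$. By Markov's inequality and a union bound, a large round $s\ge3W$ is ordinary with conditional probability at most $(2k+24)\beta$. Hence
$$
\mathbb E[w_s^2;\ s\text{ ordinary}]\le(2k+25)\beta M^2\qquad(s\ge3W).\tag{5}
$$

*Step 2: sampling the special rounds.* Fix the schedule. The special rounds whose spans contain a given point have total probability at most $1$. To see this, apply the last condition to the one of smallest weight.

Process the special rounds in order of the left endpoints of their spans. Every previously processed span that meets the span of $s$ contains its left endpoint. So the event that none of those rounds was selected has probability at least $q_s$. Set $I_s=1$ on a sub-event of probability exactly $q_s$. Two special rounds with intersecting spans are then never both selected.

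*Step 3: sampling the ordinary rounds.* For special $s$, let $\ell_s=\lceil(1+1/k)w_s/2\rceil$. Its *window* $\mathcal W_s$ consists of the $\ell_s$ nearest ordinary rounds on each side. Special rounds are not adjacent and $2\ell_s\le3w_s$, so the window lies in the span. For ordinary $u$, define
$$
c_u=\sum_{s:\,u\in\mathcal W_s}\frac{\xi_s}{2\ell_s},\qquad \pi_u=q_u(1-c_u).
$$
At most one term of $c_u$ is positive, and $\sum_s1/(2\ell_s)\le\sum_sq_s\le1$. Thus $-1\le c_u\le k/(k+1)$, which gives
$$
\frac1{k+1}\le\pi_uw_u\le2,\qquad\pi_u\le\frac12 .\tag{6}
$$
Conditionally on the special indicators, run the process of Lemma A.1 on the ordinary rounds, with probabilities $\pi_u$ and weights $w_u$. Since $c_u$ has mean zero, round $u$ has marginal $q_u$, as required.

*Step 4: the cost.* Let $Y_t=\sum_{u<t,\ u\text{ ordinary}}w_u(I_u-\pi_u)$. For ordinary $u$ we have $\xi_u=w_u(I_u-\pi_u)-c_u$, so
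$$
D_t=Y_t+\sum_{s\text{ special}}\xi_s\chi_s(t),\qquad 
\chi_s(t)=\mathbf 1\{s<t\}-\frac{|\{u\in\mathcal W_s:u<t\}|}{2\ell_s}.
$$
The function $\chi_s$ vanishes outside the span of $s$, and $|\chi_s|\le\frac12$. At most $6W+1$ spans contain $t$, and at most one of their rounds is selected. With $|Y_t|\le W$, this gives $|D_t|\le5W$.

Given the special indicators, $Y_t$ has mean zero. Using also the exclusivity in Step 2,
$$
\mathbb E[D_t^2\mid\mathcal Q]=\mathbb E[Y_t^2\mid\mathcal Q]+\operatorname{Var}\Big(\sum_sw_sI_s\chi_s(t)\,\Big|\,\mathcal Q\Big)\le\mathbb E[Y_t^2\mid\mathcal Q]+\sum_sw_s\chi_s(t)^2 .
$$
Every time $t$ is the start or the end of an ordinary round. Lemma A.1 and (6) therefore give
$$
\sum_{t<T}\mathbb E[Y_t^2\mid\mathcal Q]\le3(k+1)\sum_{u<T,\ u\text{ ordinary}}w_u^2 .
$$
On either side of $s$, at least $jk/(k+1)$ of the nearest $j$ rounds are ordinary. With $\ell'=(1+1/k)\ell_s$, both $|\chi_s(s-j)|$ and $|\chi_s(s+1+j)|$ are thus at most $\frac12(1-j/\ell')_+$ for $j\ge0$. Hence
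$$
\sum_t\chi_s(t)^2\le\frac12+\frac{\ell'}6\le\Big(1+\frac1k\Big)^2\frac{w_s}{12}+1 .
$$
Averaging over time and the schedule, and using (5),
$$
J\le M^2\Big[\frac{(1+1/k)^2}{12}+\beta+3(k+1)(2k+25)\beta\Big]\le M^2\Big[\frac1{12}+C\beta^{1/3}\Big].\qquad∎
$$

### D. Proof of Theorem 4

Let $\eta=\gamma K$, $\tau=\lceil1/(20\eta L)\rceil$ and $\alpha=\eta\tau$. Then $10W\le\tau\le T$ and $0.05\le\alpha L\le0.055$. Split time into blocks of length $\tau$, padding the last block with full-participation rounds.

Consider a block starting at $s$. Condition on the schedule, all indicators and the history before $s$, and let $\|\cdot\|_2$ be the conditional root mean square. Put $g=\|\nabla f(\mathbf x_s)\|$, let $Y$ be the maximum of $\|\mathbf y^n_{t,i}-\mathbf x_s\|_2$ over the block, and define
$$
\sigma^2=\frac{\gamma^2K\nu^2}{N^2}\sum_{t=s}^{s+\tau-1}\sum_n(w_n^tI_n^t)^2,\qquad \zeta=3\eta W\epsilon+\sigma+\gamma\sqrt K\nu .
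$$
By Theorem 1, $\sum_{u=s}^{t-1}w_n^uI_n^u$ differs from $t-s$ by at most $2W\le\tau/5$. Split each stochastic gradient into $\nabla f_n(\mathbf x_s)$, the change of gradient since $\mathbf x_s$, and noise. For $s\le t\le s+\tau$, this gives
$$
\|\mathbf x_t-\mathbf x_s+\eta(t-s)\nabla f(\mathbf x_s)\|_2\le2\eta W(g+\epsilon)+1.2\,\alpha LY+\sigma .\tag{7}
$$
Within the block we also have $\|\mathbf y^n_{t,i}-\mathbf x_t\|_2\le\eta(g+\epsilon+LY)+\gamma\sqrt K\nu$. Together these yield $Y\le1.2\alpha g+0.08Y+\zeta$, so $Y\le2(\alpha g+\zeta)$.

By (7), the vector $\mathbf r=\mathbf x_{s+\tau}-\mathbf x_s+\alpha\nabla f(\mathbf x_s)$ then has $\|\mathbf r\|_2\le\alpha g/2+2\zeta$. Since $\alpha\le1/L$, smoothness gives
$$
\mathbb Ef(\mathbf x_{s+\tau})\le f(\mathbf x_s)-\frac\alpha2g^2+\frac{\|\mathbf r\|_2^2}{2\alpha}\le f(\mathbf x_s)-\frac\alpha4g^2+\frac{4\zeta^2}\alpha .
$$
Moreover, $\|\nabla f(\mathbf x_t)\|_2\le g+LY\le2g+2L\zeta$ within the block. Summing over blocks and taking total expectations,
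$$
\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le C\Big(\frac{\Delta_0}\eta+\tau L^2\sum_{\text{blocks}}\mathbb E\zeta^2\Big).
$$
The theorem follows from $\mathbb E(w_n^tI_n^t)^2=\mathbb Ew_n^t$ and $\tau=\Theta(1/(\eta L))$. ∎

### E. Proof of Theorem 5

Let $\eta=\gamma K$. Asymptotic notation refers to $\eta\to0$. It is uniform in time and over realizations, but may depend on the problem, on $W$ and on the bound for $D$.

Let $\mathbf G_n(\mathbf x)$ be the average of the $K$ gradients along the local trajectory of device $n$ started at $\mathbf x$, and let $\mathbf G=\frac1N\sum_n\mathbf G_n$. Update (1) becomes
$$
\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf G(\mathbf x_t)-\frac\eta N\sum_n\xi_n^t\mathbf G_n(\mathbf x_t).\tag{8}
$$
For small $\eta$, the map $\mathbf G_n$ is $2L$-Lipschitz and $\mathbf G_n(\mathbf x)=\nabla f_n(\mathbf x)+\mathcal O(\eta(1+\|\mathbf x-\mathbf x^*\|))$. Its Jacobian tends to $H_n=\nabla^2f_n(\mathbf x^*)$ as $(\mathbf x,\eta)\to(\mathbf x^*,0)$. Put $H=\frac1N\sum_nH_n$. The implicit function theorem gives a zero $\mathbf x_\gamma=\mathbf x^*+\mathcal O(\eta)$ of $\mathbf G$. Let $\mathbf e_t=(\mathbf x_t-\mathbf x_\gamma)/\eta$. Since $\sum_n\mathbf d_n=0$,
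$$
\mathbf e_{t+1}=\mathbf e_t-\frac1N\sum_n\xi_n^t\mathbf d_n+\mathcal O\big(\eta(1+\|\mathbf e_t\|)\big).\tag{9}
$$

**Parts (i) and (ii).** We may assume $\mathcal E<\infty$. Let $I_n$ denote the whole indicator sequence of device $n$. For $\mathbf d_n\ne0$, set
$$
\mathbf p_n^t=\mathbb E[\mathbf e_t\mid I_n,\mathcal Q]-\mathbb E[\mathbf e_t\mid\mathcal Q],\qquad 
Z_n^t=-\frac{N\langle\mathbf p_n^t,\mathbf d_n\rangle}{\|\mathbf d_n\|^2}.
$$
Because the sampler is device-wise, the $\mathbf p_n^t$ are projections of $\mathbf e_t$ onto mutually orthogonal subspaces of $L^2$. Hence
$$
\mathbb E\|\mathbf e_t\|^2\ge\frac1{N^2}\sum_n\|\mathbf d_n\|^2\,\mathbb E(Z_n^t)^2 .
$$
By (9), $Z_n^{t+1}=Z_n^t+\xi_n^t+r_t$ with $\mathbb E|r_t|=\mathcal O(\eta(1+\mathbb E\|\mathbf e_t\|))$. As $\mathcal E<\infty$, the long-run average of $\mathbb E|r_t|$ is $\mathcal O(\eta)$. Lemma B.1(a) now gives (i).

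For an online sampler, $Z_n^t$ is a function of the schedule and of the indicators of device $n$ before round $t$. On an i.i.d. schedule it is therefore independent of $w_n^t$, and Lemma B.1(b) gives (ii).

**Part (iii).** *Step 1: localization.* Let $\mathbf v_t=\mathbf x_t-\mathbf x^*+\frac\eta N\sum_nD_n^t\mathbf G_n(\mathbf x_t)$. By (8),
$$
\mathbf v_{t+1}=\mathbf v_t-\eta\mathbf G(\mathbf x_t)+\frac\eta N\sum_nD_n^{t+1}\big[\mathbf G_n(\mathbf x_{t+1})-\mathbf G_n(\mathbf x_t)\big].\tag{10}
$$
Since $D$ is bounded, the right side equals $\mathbf v_t-\eta\nabla f(\mathbf x^*+\mathbf v_t)+\mathcal O(\eta^2(1+\|\mathbf v_t\|))$. A gradient step contracts by $1-\eta\mu$. So, after a deterministic number of rounds, $\mathbf v_t=\mathcal O(\eta)$ and $\mathbf e_t=\mathcal O(1)$.

*Step 2: linearization.* Define
$$
\mathbf u_t=\frac1N\sum_nD_n^t\mathbf d_n,\qquad \mathbf z_t=\frac{\mathbf v_t+\mathbf x^*-\mathbf x_\gamma}\eta=\mathbf e_t+\mathbf u_t+\mathcal O(\eta),
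$$
and let $A=\mathrm{Id}-\eta H$. From (9) and (10),
$$
\mathbf z_{t+1}=A\mathbf z_t+\eta H\mathbf u_t-\frac\eta{N^2}\sum_{n,j}D_n^{t+1}\xi_j^tH_n\mathbf d_j+o(\eta).
$$
We have $\|A\|\le1-\eta\mu$. Unrolling the recursion gives, up to a transient that decays geometrically in $t$,
$$
\mathbf e_t=-\boldsymbol\phi_t-\frac1{N^2}\sum_{n,j}\boldsymbol\psi_t^{nj}+o(1),\tag{11}
$$
where
$$
\boldsymbol\phi_t=\mathbf u_t-\eta\sum_{s<t}A^{t-1-s}H\mathbf u_s,\qquad 
\boldsymbol\psi^{nj}_t=\eta\sum_{s<t}D_n^{s+1}\xi_j^s\,A^{t-1-s}H_n\mathbf d_j .
$$
Write $\|\mathbf a\|_{\rm av}^2=\limsup_T\frac1T\sum_{t<T}\mathbb E\|\mathbf a_t\|^2$, which is the square of a seminorm.

*Step 3: the main term.* Along an eigenvector of $H$ with eigenvalue $\lambda$, the map $\mathbf u\mapsto\boldsymbol\phi$ is a causal filter with transfer function $(\omega-1)/(\omega-1+\eta\lambda)$. Its modulus on $|\omega|=1$ is at most $2/(2-\eta\lambda)$. By Parseval's identity and independence across devices,
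$$
\|\boldsymbol\phi\|_{\rm av}^2\le(1+o(1))\|\mathbf u\|^2_{\rm av}\le\frac{1+o(1)}{N^2}\sum_n\|\mathbf d_n\|^2J_n .
$$

*Step 4: the remaining terms.* Let $\alpha_s=\eta\mu(1-\eta\mu)^{t-1-s}$. Then $\sum_s\alpha_s\le1$ and $\eta\|A^{t-1-s}H_n\mathbf d_j\|\le\kappa\epsilon_*\alpha_s$. Since $|\xi|\le\xi+2$ and $D$ is bounded, summation by parts gives
$$
\sum_{s<t}\alpha_s|\xi_j^s|\le2+o(1).\tag{12}
$$
For $n\ne j$, Cauchy–Schwarz and (12) give
$$
\|\boldsymbol\psi_t^{nj}\|^2\le(2+o(1))\kappa^2\epsilon_*^2\sum_s\alpha_s|\xi_j^s|(D_n^{s+1})^2 .
$$
The two random factors are independent given $\mathcal Q$, and $\mathbb E[|\xi_j^s|\mid\mathcal Q]=2(1-q_j^s)$. Thus $\|\boldsymbol\psi^{nj}\|_{\rm av}^2\le(4+o(1))\kappa^2\epsilon_*^2J_n$. Terms with different unordered pairs $\{n,j\}$ are orthogonal, because some device enters their inner product only once, linearly and with conditional mean zero. Therefore
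$$
\Big\|\sum_{n\ne j}\boldsymbol\psi^{nj}\Big\|_{\rm av}\le N\kappa\epsilon_*\sqrt{8\bar J}+o(1).
$$

For $n=j$, use $2D^{s+1}\xi^s=(D^{s+1})^2-(D^s)^2+(\xi^s)^2$. The difference of squares contributes $\mathcal O(\eta)$, by summation by parts. For the last term, $(\xi^s)^2\le w^s|\xi^s|$. Cauchy–Schwarz and (12) then give
$$
\|\boldsymbol\psi_t^{nn}\|^2\le\frac{\kappa^2\epsilon_*^2}2\sum_s\alpha_s(w_n^s)^2|\xi_n^s|+o(1).
$$
Since $w^2(1-q)\le w^2-1$, we obtain $\|\boldsymbol\psi^{nn}\|_{\rm av}^2\le\kappa^2\epsilon_*^2\Lambda_n+o(1)$. Hence $\|\sum_n\boldsymbol\psi^{nn}\|_{\rm av}\le N\kappa\epsilon_*\sqrt{\bar\Lambda}+o(1)$. The triangle inequality in (11) proves (iii). ∎
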